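# The Delaunay Weight Matrix Recovers the Laplace–Beltrami Spectrum of a Closed Manifold at Rate $n^{-\min(1/2,\,2/d)+\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delaunay weight matrix of Gu, Tan and Yin expresses each observation as a convex combination of $d+1$ others. We study it for $n$ independent observations with a smooth positive density on a known, closed, connected Riemannian manifold of dimension $d\ge2$, choosing each simplex in the tangent space. After a row normalization, the eigenvalues in any fixed bounded range converge to those of the Laplace–Beltrami operator at rate $n^{-\min(1/2,2/d)+\epsilon}$, for every $\epsilon>0$. The eigenvectors converge at the same rate, uniformly over the sample. No bandwidth or density correction is used. For $d\le4$ the rate is parametric up to the factor $n^\epsilon$. For $d\ge4$ the exponent for eigenvectors is optimal, except possibly for constants and the first eigenfunctions of round spheres. As an application, we obtain a two-sample test with nontrivial power against $n^{-1/2}$ alternatives that have a component in the retained eigenspaces.

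## 1 Introduction

Many procedures for data on a manifold begin by replacing the sample with a weighted graph. Graph-based two-sample tests count edges within each sample, and spectral methods use the low eigenvectors of a graph Laplacian. Gu, Tan and Yin (2024) proposed the Delaunay weight matrix, whose $i$th row holds the barycentric coordinates of the $i$th observation in a Delaunay simplex of the remaining ones. It has $d+1$ nonzero entries per row and uses directions as well as distances. They based a two-sample test on it and asked what other inferences its geometric information can support.

For graphs built from distances, spectral convergence has been studied in detail. García Trillos et al. (2020) obtained the rate $n^{-1/(2d)}$, and Calder et al. (2022) obtained $n^{-1/(d+4)}$ in the uniform norm. García Trillos et al. (2025) reached $n^{-2/(d+4)}$ for eigenvalues and for eigenvectors in $H^1$. These three rates hold up to logarithms and use a growing number of neighbors; see also Bae and Polonik (2026) for first-order expansions. With bounded mean degree, Armstrong and Venkatraman (2023) proved the rate $n^{-1/d}$, up to a logarithm when $d=2$, for homogeneous Poisson samples of Euclidean domains. They noted that the second-order rates observed numerically on the sphere were unexplained.

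The Delaunay weight matrix falls outside these theories. It is not symmetric, so its eigenvalues have no variational description. It is also not pointwise consistent. Matching the second moments of the Laplacian generically takes $d(d+3)/2$ neighbors (Seibold, 2008), and $d+1$ neighbors suffice only to cancel the first moment.

We prove that the matrix nevertheless recovers the Laplace–Beltrami spectrum at rate $n^{-\min(1/2,2/d)+\epsilon}$. We assume a closed manifold, known logarithmic maps and a smooth positive density. The exponent exceeds $2/(d+4)$ in every dimension $d\ge2$, and for $d\ge4$ it gives second-order accuracy in the spacing $n^{-1/d}$. This does not conflict with the minimax bound of García Trillos et al. (2025), whose target operator depends on the density.

The rows of the matrix define a martingale random walk, which links the problem to balanced random environments. Berger and Deuschel (2014) and Berger et al. (2022) treated non-elliptic independent environments on the lattice. Our first step adapts their ideas: a maximum principle for a rescaled walk (Kuo and Trudinger, 1990) and uniqueness of the sink by finite energy (Burton and Keane, 1989). We also use the covering method of Krylov and Safonov (1980), the compactness method of Avellaneda and Lin (1989), sensitivity estimates as in Armstrong and Lin (2017), and expansions in the spirit of Duerinckx and Gloria (2016). Guo et al. (2025) obtained the exponents $3/2$ for $d=3$ and $2$ for $d\ge4$ in uniformly elliptic lattice environments, and Huang and Ma (2026) treat equations under an ellipticity moment condition.

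Those environments are stationary, whereas ours has curvature and a varying density. The main new step controls the resulting bias. We exaggerate the variation of the density, apply a rate that is already known, and interpolate back. Curvature is handled by a comparison between consecutive scales. Each repetition improves the exponent, and the exponents converge to the stated one.

Section 2 describes the model and the weights. Section 3 defines the Laplacian and the test. Section 4 states the theorems, and Section 5 discusses their limits. The supplementary material contains the proofs.

## 2 Manifold Model and Delaunay Weight

### 2.1 Manifold Model

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, with Laplace–Beltrami operator $\Delta$. Let $z_1,\dots,z_n$ be independent with a positive density $f\in C^\infty(\mathcal M)$. We identify a function on $\mathcal M$ with its vector of values on the sample when convenient.

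### 2.2 Delaunay Weight

Put $v_{ij}=\log_{z_i}z_j$ for the points $z_j\ne z_i$ within the injectivity radius of $z_i$. The $i$th row of $\Gamma=(\gamma_{ij})$ solves

$$
s_i=\min\Big\{\sum_jw_j|v_{ij}|^2:\ w_j\ge0,\ \sum_jw_j=1,\ \sum_jw_jv_{ij}=0\Big\}.\tag{1}
$$

With probability tending to one, every row is unique and has $d+1$ positive entries. They are the barycentric coordinates of the origin in the Delaunay triangulation of the vectors $v_{ij}$.

In flat space, (1) gives the weights of Gu et al. (2024) at interior points, through the characterization of Abadie and L'Hour (2021). On a curved manifold, the constraints are their conditions (b) and (c$^\ddagger$). Their definition takes the simplex from an intrinsic Delaunay triangulation, which need not exist when $d\ge3$ (Boissonnat et al., 2018). Program (1) avoids this difficulty.

## 3 Delaunay Weighted Laplacian and Test

### 3.1 Laplacian

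We normalize each row by its optimal cost and define

$$
\mathcal L=2d\,\mathrm{diag}(s_1,\dots,s_n)^{-1}(I-\Gamma).
$$

This matrix has no tuning parameter. Its eigenvalues may be complex.

### 3.2 Test Statistic

Suppose the observations pool two samples of sizes $n_1$ and $n_0$, with group indicators $\delta_i$. Fix $\Lambda>0$ that is not an eigenvalue of $-\Delta$. Let $\Pi$ be the orthogonal projection onto the sum of the generalized eigenspaces of $\mathcal L$ with $|\mu|\le\Lambda$. Define

$$
T_\Lambda=n\,|\Pi(\delta-\bar\delta\mathbf 1)|^2\big/|\delta-\bar\delta\mathbf 1|^2 .
$$

## 4 Theoretical Analysis

Write $\beta=\min(2,d/2)$, so that $n^{-\beta/d}=n^{-\min(1/2,2/d)}$.

**Theorem 1.** *Assume the model of Section 2.1. Fix $\epsilon,D>0$ and $\Lambda$ as above, and put $\epsilon_n=n^{-\beta/d+\epsilon}$. The following hold with probability $1-O(n^{-D})$.*

*(i) The eigenvalues of $\mathcal L$ with $|\mu|\le\Lambda$, counted with algebraic multiplicity, can be paired with the eigenvalues of $-\Delta$ in $[0,\Lambda]$ so that paired values differ by at most $\epsilon_n$.*

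*(ii) For each eigenvalue $\lambda<\Lambda$ of $-\Delta$, there is a linear bijection $\varphi\mapsto v$ from its complex eigenspace onto the sum of the paired generalized eigenspaces of $\mathcal L$, such that*

$$
\max_i|v_i-\varphi(z_i)|+\|(\mathcal L-\lambda)v\|_\infty\le\epsilon_n\|\varphi\|_\infty .
$$

The proof occupies Sections S1–S4. The exponent $1/2$ comes from averaging over $n$ rows, and $2/d$ comes from the error within a single simplex. The next result shows that the second error is unavoidable.

**Theorem 2.** *Assume the same model. Let $-\Delta\varphi=\lambda\varphi$, and suppose that the Hessian of $\varphi$ is not everywhere a multiple of the metric. There is $c>0$ such that, with probability tending to one, every vector $v$ with $\|(\mathcal L-\lambda)v\|_\infty\le c$ satisfies*

$$\max_i|v_i-\varphi(z_i)|\ge cn^{-2/d}.$$

By the theorem of Obata (1962), the Hessian condition excludes only constants and the first eigenfunctions of round spheres. For all other eigenfunctions, the exponent in Theorem 1(ii) is exact when $d\ge4$.

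**Theorem 3.** *Let the two samples have densities $f$ and $f(1+\omega/\sqrt n)$, where $f$ is as above, $\omega$ is bounded and $\int\omega f=0$. Suppose $n_1/n\to\kappa\in(0,1)$. Let $E$ be the span of the eigenfunctions of $-\Delta$ with eigenvalues below $\Lambda$, with $\dim E=J+1\ge2$. Let $\omega_E$ be the $L^2(f)$ projection of $\omega$ onto $E$. Then $T_\Lambda$ converges in distribution to a $\chi^2_J$ variable with noncentrality $\kappa(1-\kappa)\|\omega_E\|^2_{L^2(f)}$.*

The test that rejects above the upper $\alpha$ quantile of $\chi^2_J$ therefore has asymptotic level $\alpha$, and has limiting power above $\alpha$ when $\omega_E\ne0$. In contrast, edge counts on fixed-degree nearest neighbor graphs and on spanning trees have zero Pitman efficiency (Bhattacharya, 2019). Theorems 2 and 3 are proved in Section S4.

## 5 Discussions

The Delaunay weight matrix retains enough geometry to recover the low spectrum with $d+1$ entries per row. Several questions remain open. We assume that the logarithmic maps are known, and we do not analyze the Isomap step of Gu et al. (2024). Their convex setting has a boundary, where the projected rows would need a separate analysis. Our constants depend on $d$, $\mathcal M$ and $f$, so the results do not cover growing dimension. We prove no lower bound for eigenvalues, and no matching lower bound for eigenvectors when $d\le3$.

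---

# Supplementary Material

Throughout, $\|\cdot\|$ is the supremum norm or its operator norm, $B_r=B(0,r)$, and $c,C$ are positive constants that may change.

## S1 The Walk on a Homogeneous Poisson Process

Let $\Xi$ be a unit-intensity Poisson process in $\mathbb R^d$, whose points we call *sites*. For every $x\in\mathbb R^d$, solve (1) with the vectors $y-x$, $y\in\Xi\setminus\{x\}$, to obtain $\gamma(x,\cdot)$ and $s(x)$. Put

$$
Lu(x)=\frac{2d}{s(x)}\sum_y\gamma(x,y)\{u(y)-u(x)\},
$$

$$
\psi_2(x)=\frac{\sum_y\gamma(x,y)(y-x)^{\otimes2}}{s(x)}-\frac Id,\qquad
\psi_3(x)=\frac{\sum_y\gamma(x,y)(y-x)^{\otimes3}}{s(x)}.
$$

For the chain with generator $L$, both $X_t$ and $|X_t|^2-2dt$ are local martingales. Thus a mean exit time equals the mean squared displacement divided by $2d$, and the chain leaves $B(X_0,r)$ by time $t$ with probability at most $2dt/r^2$.

The Markov kernel $P_R=(1-R^2L)^{-1}$ runs the chain for an exponential time of mean $R^2$. For $\ell\le R$,

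$$
\|LP_R\|\le2R^{-2},\qquad P_R=\tilde PP_\ell,\qquad\text{where }\ \tilde P=\sigma+(1-\sigma)P_R,\quad \sigma=\ell^2/R^2.\tag{S1}
$$

By duality, $x$ lies in a closed *empty ball*: its interior contains no site other than $x$, and its boundary carries $\gamma(x,\cdot)$. Call a region *$a$-dense* if every open ball of radius $a$ centered within distance $a$ of it contains two sites. Rows in such a region have range at most $2a$ and are determined by the sites within that range.

We write *w.o.p.* for "with probability $1-O(r^{-D})$ for every $D$". Balls of radius polynomial in $r$ are $(\log r)$-dense w.o.p.

Suppose variables $\xi_\square\in[0,1]$, indexed by unit cubes, are each determined by the sites within distance $a\ge1$ of the cube. Split the cubes into $O(a^d)$ independent classes and apply Bernstein's inequality. For deterministic $c_\square\in[0,1]$ and $a$ polynomial in $r$, this gives, w.o.p.,

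$$
\sum c_\square\xi_\square\le2\sum c_\square\mathrm E\xi_\square+Ca^d\log^2r.\tag{S2}
$$

We apply (S2) to site counts and cluster sizes after truncating them at $\log^2r$, which w.o.p. changes nothing.

**Lemma S1.** *W.o.p., for all $x\in B_r$ and all sets $A$ of sites in $B_r$, the chain from $x$ spends mean time at most $Cr^2(|A|/r^d)^{1/(4d)}$ in $A$ before leaving $B_r$.*

*Proof.* Tile space by cubes of side $K$. Call a cube, and its sites, *good* if it is $(K/10)$-dense, contains at most $1/c$ sites, and each of these has step covariance at least $cI$. Choosing $K$ and then $c$ makes the good cubes a finite-range dependent process of density close to one. By Peierls' argument, sizes of bad clusters have exponential tails.

A jump whose segment meets a good cube is shorter than $K/5$, by the empty ball property. Hence the excursion from a good site $y$ to the next good site stays within a distance $r_y$ of $y$. Here $r_y$ is a constant times one plus the size of the bad clusters touching the cube of $y$. W.o.p., $r_y\le C\log^2r$ and $\sum_yr_y^{3d}\le Cr^d$, the sum being over good sites of $B_r$.

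Let $u$ be the mean time in the statement, set to zero outside $B_r$, and let $U$ be its maximum over good sites. Let $Y$ be the end of the excursion from $y$, stopped also on leaving $B_r$. Then

$$u(y)=\phi(y)+\mathrm Eu(Y),\qquad 0\le\phi(y)\le r_y^2\,1\{\mathrm{dist}(y,A)\le r_y\}.$$

If $|p|<U/(4r)$, the maximum of $u-\langle p,\cdot\rangle$ over the good sites of $B_r$ and the sites of $B_{2r}\setminus B_r$ is attained at a good $y\in B_r$. The variable $Z_p=u(y)+\langle p,Y-y\rangle-u(Y)$ is then nonnegative with mean $\phi(y)$. For two slopes at the same $y$, Jensen's inequality applied to the first jump gives

$$c|p-p'|/K\le\mathrm E|\langle p-p',Y-y\rangle|=\mathrm E|Z_p-Z_{p'}|\le2\phi(y).$$

Compare volumes of sets of slopes and split according to whether $r_y>\theta$. For $\theta\ge1$,

$$(U/r)^d\le C\sum_y\phi(y)^d\le C(\theta^{-d}r^d+\theta^{3d}|A|).$$

Take $\theta^{4d}=r^d/|A|$; the cases $A=\emptyset$ and $|A|>r^d$ are trivial. Reaching a first good site takes mean time $O(\log^4r)$, which the bound absorbs. ∎

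Let $G(y,r)$ be the following local event. The ball $B(y,4r)$ is $(r/100)$-dense. Moreover, if $u\ge0$ on this ball and $Lu\le0$ at the sites of $B(y,3r)$, then for each site $x\in B(y,r)$ at least $\mu r^d$ sites of $B(y,r/2)$ satisfy $u\le u(x)/\mu$.

**Lemma S2.** *For a suitable $\mu>0$, the event $G(0,r)$ holds w.o.p.*

*Proof.* By (S2), the sites where $\psi_2+I/d$ has an eigenvalue below $c$ have arbitrarily small density when $c$ is small. By Lemma S1, they account for at most half of the mean exit time from a large ball. Fix $\vartheta>0$. It follows that, w.o.p., the chain from any site $x\in B_{2r}$, stopped on leaving $B(x,\vartheta r)$, has displacement at most $2\vartheta r$ and covariance at least $c(\vartheta r)^2I$. The constant $c$ does not depend on $\vartheta$.

For $a$ large and then $\vartheta$ small, Taylor's formula shows that $|x|^{-a}$ is subharmonic for this stopped step on $B_{2r}\setminus B_{r/4}$. So the chain from a site of $B_r$ enters $B_{r/4}$ before leaving $B_{3r}$ with probability at least $c$.

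From there, the mean exit time from $B_{r/2}$ is at least $cr^2$, and from any point it is at most $Cr^2$. Suppose fewer than $\mu r^d$ sites of $B_{r/2}$ have $u\le u(x)/\mu$. For small $\mu$, Lemma S1 shows that they account for at most half of this time. The chain from $x$ therefore hits another site of $B_{r/2}$, before leaving $B_{3r}$, with probability at least some $c'$ independent of $\mu$. Optional stopping gives $u(x)>c'u(x)/\mu$, which is impossible for $\mu\le c'$. ∎

**Lemma S3.** *Almost surely, any two sites have a common descendant in the directed graph of $\gamma$.*

*Proof.* Call a nonempty set of sites *closed* if no edge leaves it, and call a minimal closed set a *sink*. Almost surely $G(0,r)$ holds for all dyadic $r\ge r_1$, for some random $r_1$. Apply it to the indicator of the complement of a closed set and descend through the scales. Every closed set then meets $B_{r_1}$. Hence there are finitely many sinks, and each site leads to one. Their number is constant by ergodicity. By the Mecke formula, adding Lebesgue-almost any finite set of points leaves this number unchanged almost surely.

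Suppose $x$ and $x'$ lie in different sinks. Add equally spaced points on the segment between them, with spacing $a$ less than half the distance from the segment to the other sites. At a new point, the unique optimum puts weight $1/2$ on each neighbor and costs $a^2$. After a small perturbation of the new points, the optimal cost is still close to $a^2$, because a surrounding simplex of old sites can correct the imbalance. Both neighbors therefore keep positive weight, and the new points all lead to one another.

For small $a$, the first and last new points lie inside the empty balls of $x$ and $x'$. So the rows of $x$ and $x'$ now use new points. At most one new sink contains new points. Any other new sink consists of sites with unchanged rows, and is thus an old sink containing neither $x$ nor $x'$. The number of sinks has dropped for a set of insertions of positive measure, a contradiction. ∎

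**Lemma S4.** *W.o.p., every $u$ with $Lu=0$ on $B_{20r}$ satisfies $\operatorname{osc}_{B_r}u\le(1-c)\operatorname{osc}_{B_{40r}}u$.*

*Proof.* Call a lattice point $y\in B_r$ a *gate* if:

- $G(y,r')$ holds for all dyadic $r'\in[r_0,6r]$;
- $B(y,K)$ is $K$-dense, and any two sites of $B(y,r_0)$ each reach a common site with probability at least $p$ without leaving $B(y,K)$.

By Lemmas S2 and S3, we may choose $r_0$, then $K$ and $p$, so that the failure probabilities sum to less than $1/10$. Apply (S2) to the conditions with $r'\le\sqrt r$ and to the last condition, and a union bound to the others. W.o.p., half of the lattice points are gates.

Normalize so that $0\le u\le1$ on $B_{40r}$. Suppose sites $x,x'\in B_{2r}$ have $u(x)\le\vartheta$ and $1-u(x')\le\vartheta$. Let $A_k$ be the set of sites in $B_{4r}$ with $u\le\vartheta\mu^{-k}$, and let $F_k$ be the set of gates at distance at least $r_0$ from $A_k$.

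For $y\in F_k$, take the dyadic $r'$ with $r'/2\le\mathrm{dist}(y,A_k)<r'$. Then $B(y,r'/2)$ contains at least $\mu r'^d$ sites of $A_{k+1}\setminus A_k$. Vitali's covering lemma gives $|F_k|\le C|A_{k+1}\setminus A_k|$. Since the sets $F_k$ decrease, $|F_k|\le Cr^d/k$. The same holds for $1-u$.

For a fixed large $k$, some gate is therefore within $r_0$ of a site with $u\le\vartheta\mu^{-k}$ and of a site with $1-u\le\vartheta\mu^{-k}$. At their common descendant, both $u$ and $1-u$ are at most $\vartheta\mu^{-k}/p$. Hence $\vartheta\ge p\mu^k/2$. Values at other points of $B_r$ are averages of values at sites of $B_{2r}$. ∎

**Lemma S5.** *For each $a>0$, w.o.p., $\sup_{B_r}|P_r\psi_2|\le a$.*

*Proof.* Under the Palm distribution, the variables $P_j\psi_2(0)$ are bounded. By Mazur's lemma, there are finite convex combinations $\chi_k$ of $\{P_j\psi_2:j\ge k\}$ that converge almost surely at the origin, and hence at every site. By (S1), the limit is a bounded stationary harmonic field. It is constant by Lemma S4, deterministic by ergodicity, and a multiple of $I$ by rotation invariance. Being traceless, it vanishes.

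Given $\vartheta>0$, fix $k$ with $|\chi_k(0)|\le\vartheta$ with Palm probability at least $1-\vartheta$. Killing the chain when it leaves a large fixed ball about its starting point changes $\chi_k$ by at most $\vartheta$. On a local density event of probability close to one, the killed version depends only on nearby sites. By (S2), w.o.p. the sites with $|\chi_k|>3\vartheta$ have density at most $C\vartheta$ in $B_{Kr}$, for each fixed $K$. Lemma S1 gives

$$\sup_{B_r}P_r|\chi_k|\le3\vartheta+CK^2\vartheta^{1/(4d)}+CK^{-2}+o(1).$$

Choose $K$ and then $\vartheta$. Finally, $\|P_r(\psi_2-\chi_k)\|=O(r^{-2})$ by (S1). ∎

By scaling, these lemmas hold uniformly for intensities in a compact subset of $(0,\infty)$.

## S2 Regularity and Concentration on Manifolds

A *model at scale $h$* is a closed Riemannian $d$-manifold with a Poisson process of intensity $\rho$, such that:

- the injectivity radius is at least $c/h$ and the volume is at most $Ch^{-d}$;
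- $c\le\rho\le C$, $|\nabla^k\rho|\le C_kh^k$ and $|\nabla^k\mathrm{Rm}|\le C_kh^{k+2}$ for all $k$.

All estimates are uniform over models with given constants. The Poissonized sample on $\mathcal M$, dilated by $n^{1/d}$, is a model at scale $n^{-1/d}$. We define $L,\psi_2,\psi_3,P_R$ at every point using $\log_xy$, with ties broken by a fixed local rule. We write $|x-y|$ for the distance.

Fix a small $\varepsilon>0$. The large parameter is now $\ell$, and

$$\ell^{C_1}\le1/h\le\ell^{1/\varepsilon},$$

where $C_1$ is a large constant depending only on $d$. We write $X\prec Y$ if $|X|\le\ell^CY$ w.o.p., with an exponent $C$ that **does not depend on $\varepsilon$**. An error is *negligible* if it is $O(\ell^{-D})$ for every $D$. We omit such errors, since all our bounds and all numbers of terms are polynomial in $\ell$.

A model is $(\log\ell)$-dense w.o.p.; off this event we set all random quantities to zero. In normal coordinates, the chain has drift $O(h^2(r+\log\ell))$ at distance $r$ from the center. By Freedman's inequality, for $\ell\le R\le c/(h\ell)$ the kernel $P_R$ moves at most $R\log^3\ell$, up to negligible probability. Put $Q=P_\ell$.

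**Transplantation.** Given a point and $N\le c/h$, use normal coordinates to place $B_{2N}$ in a flat torus of side $10N$. Let $\zeta$ be a radial cutoff equal to one on $B_N$ and zero outside $B_{2N}$. Replace each datum $F$ (metric, Lebesgue intensity, tensor fields) by $F(0)+\zeta\{F-F(0)\}$. This gives a model at scale $1/N$ whose metric satisfies

$$|g'-I|\le C\eta,\qquad|\partial g'|\le C\eta/N,\qquad\eta=(hN)^2 .$$

On $B_{N/2}$, a bounded product of resolvents with $R\le CN/\ell$ is changed negligibly.

We mark this model with primes. The unprimed model is the same torus with the Euclidean metric, and its sites are coupled so that the symmetric difference has intensity at most $\alpha$. We use two couplings: the same sites, with $\alpha=0$, and a constant intensity, with $\alpha=ChN$.

**Lemma S6.** *Let $N\ge\ell^3$. There is a random function $e$ with $\eta\le e\le1$ such that*

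$$\|Q'(x,\cdot)-Q(x,\cdot)\|_{TV}+|\psi_2'-\psi_2|(x)+|\psi_3'-\psi_3|(x)\prec e(x),$$

*and $\mathrm Ee(x)\prec\eta+\alpha$ for each fixed $x$. At the sites of a unit cube, $e\le e_\square$, where $e_\square\le1$ is determined within distance $3\ell^2$ and $\mathrm Ee_\square\prec\eta+\alpha$.*

*Proof.* Fix $y$, and let $v_j$ be the vectors to the sites within distance $3\log\ell$. The primed vectors and costs differ from $v_j$ and $|v_j|^2$ by relative errors $O(\eta)$. Feasibility and optimality of a basis in (1) are decided by the signs of two kinds of determinants: those of $d$ vectors $v_j$, and those of $d+2$ vectors $(1,v_j,|v_j|^2)$. Call $y$ *degenerate* if one of these is at most $\ell\eta$ in absolute value.

If $y$ is not degenerate, the two programs have the same optimal support. The weights are proportional to determinants of the first kind. So the weights, $s(y)$ and the jump rates change by a relative amount $O(1\wedge\eta/\kappa_y)$, where $\kappa_y$ is the least absolute determinant of $d$ of the directions $v_j/|v_j|$.

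Let $\nu_y=1\wedge\min_j|v_j|$. The function $|\cdot-y|$ is $L$-subharmonic, and at $y$ its image under $L$ is at least $\nu_y$ times the total jump rate. A run of $Q$ therefore departs from $y$ at most $C\ell/\nu_y$ times on average. Coupling the two chains shows that we may take

$$e(x)=1\wedge\Big[\eta+1\{\text{the sites differ in }B(x,2\ell^2)\}+\sum_y\Big(1\{y\text{ degenerate}\}+\frac{1\wedge\eta/\kappa_y}{\nu_y}\Big)\Big].$$

Here $y$ runs over $x$ and the sites within $\ell^2$ of $x$. Define $e_\square$ in the same way, using the sites near the cube.

It remains to apply the Mecke formula. A determinant of $d$ uniform directions is below $a$ with probability $O(a)$. In polar coordinates about $y$, $\kappa_y$ involves only angles and $\nu_y$ only radii, and $1/|v|$ is locally integrable because $d\ge2$. So the last summand has mean $\prec\eta$, as does degeneracy of the first kind.

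As a function of its last vector $v$, a determinant of the second kind equals $\pm\delta\,(|v|^2+\text{affine})$, where $\delta$ is the affine determinant of the other vectors. Slicing by planes, its sublevel set at height $a$ has volume $\prec1\wedge a/|\delta|$. Since $\{|\delta|<a\}$ has measure $\prec a$, degeneracy of the second kind also has probability $\prec\eta$. ∎

**Lemma S7.** *In every model, w.o.p., $Q\psi_2=o(1)$ uniformly, with tensors read in normal coordinates at the starting point.*

*Proof.* Transplant with $N=\ell^3$ and couple with constant intensity. Apply Lemma S6 with $\ell_0=\ell^{c}$ in place of $\ell$, for a small $c$. By (S2) and the choice of $C_1$, we have $\sum e_\square\le\ell_0^C$. Lemma S5 gives, at sites,

$$|P'_{\ell_0}\psi_2'|(x)\le o(1)+\ell_0^C\sum_{\mathrm{dist}(x,\square)\le2\ell_0^2}e_\square .$$

Put $a=3\log\ell$. The convex function $\phi=(a^2+|\cdot-y|^2)^{1/2}$ satisfies $L'\phi\ge(c/a)1_{B(y,a)}-Ch$. Dynkin's formula gives $Q'(x,\square)\le C\log\ell/\ell$ for every cube. Hence $Q'P'_{\ell_0}\psi_2'=o(1)$ if $\ell_0$ is a small enough power of $\ell$. By (S1), $\|Q'-Q'P'_{\ell_0}\|\le2\ell_0^2/\ell^2$. A union bound over a net of centers finishes the proof. ∎

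**Lemma S8.** *For $\ell^2\le R\le c/h$, uniformly in $x$ and $y$,*

$$P_R(x,B(y,1))\prec R^{-2}(1+|x-y|\wedge R)^{2-d},\qquad P_R^d(x,B(y,1))\prec R^{-d}.$$

*Proof.* By Lemma S7, the displacement of $Q$ has covariance $\ell^2(2I+o(1))$, mean $O(h^2\ell^4)$ and length at most $\ell\log^3\ell$. For $0<a<d$ with $a\ne2$, put

$$v=\ell^4+|x-y|^2,\qquad w_a=v^{-a/2}+R^{-a}.$$

The Euclidean Laplacian of $v^{1-a/2}/(2-a)$ is at least $(d-a)v^{-a/2}$. Let $\phi$ be this function times a cutoff that equals one on $B(y,R)$ and vanishes outside $B(y,2R)$. Taylor's formula gives

$$(Q-I)\phi\ge c\ell^2w_a-C\ell^2R^{-a}.$$

The curvature terms are absorbed by the first term when $|x-y|\le cR$, and by the second elsewhere.

Now $\tilde P(Q-I)=\sigma(\tilde P-I)/(1-\sigma)$, $Qw_a\le Cw_a$, and $\phi$ has the sign of $2-a$. Therefore

$$P_Rw_a\le CR^{-2}w_{a-2}\quad(a>2),\qquad P_Rw_a\le CR^{-a}\quad(a<2).$$

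Start from $1_{B(y,1)}\le C\ell^{2d}w_{d-\varepsilon}$, iterate, and use $R^\varepsilon\le\ell$. ∎

**Lemma S9.** *W.o.p., the following holds for all $x$ and $\ell^2\le r\le c/h$. If $|u|\le1$ and $|Lu|\le r^{-2}$ on $B(x,r)$, then some function $\mathsf a$, affine in normal coordinates at $x$, satisfies*

$$|\nabla\mathsf a|\prec r^{-1},\qquad|u-\mathsf a|\prec r^{-2}\ \text{ on }B(x,\ell^2).$$

Before the proof, we record how the lemma is used. For $P=P_R$, the resolvent identity and (S1) give

$$P'-P=\sigma^{-1}\tilde P(Q'-Q)\tilde P'.\tag{S3}$$

Suppose the lemma holds for the primed model and $R\le cN$. Apply it to $P'g$. The remainder contributes $\prec R^{-2}e\|g\|$ to $(Q'-Q)\tilde P'g$. The affine part contributes only through the drift, which is $O(\eta/N)$. Thus

$$|\sigma^{-1}(Q'-Q)\tilde P'g|\prec\|g\|\,e,\qquad|(P'-P)g|\prec\|g\|\,\tilde Pe.\tag{S4}$$

The same holds with the two models exchanged.

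*Proof.* It suffices to treat $\ell^{C_0}\le r\le1/(h\ell^{C_0})$ for a fixed $C_0$. Smaller radii are trivial, and larger ones can be reduced at the cost of a power of $\ell$.

We claim that, for some $\vartheta=\vartheta(\varepsilon)$, every such $u$ is within $\vartheta^{2-\varepsilon}$ of an affine function on $B(x,\vartheta r)$. Iterating the claim gives affine functions $\mathsf a_j$ with $|u-\mathsf a_j|\le2\vartheta^{j(2-\varepsilon)}$ on $B(x,\vartheta^jr)$. Their slopes are $O(1/r)$, so $|L\mathsf a_j|=O(h^2)=o(r^{-2})$ and the iteration can continue down to radius $\ell^{C_0}$. This proves the lemma.

Suppose the claim fails along a sequence $\ell\to\infty$, and rescale $B(x,r)$ to the unit ball. Assume for now that the functions $u$ are asymptotically equicontinuous on $B_{1/2}$, and pass to a uniform limit. For a quadratic polynomial $p$ at scale $r$, the corrected function $p+d\ell^2\langle\nabla^2p,Q\psi_2\rangle$ differs from $p$ by $o(1)$. By Lemma S7, its image under $L$ is $\Delta p+o(r^{-2})$. The maximum principle on sites shows that the limit satisfies $|\Delta u|\le1$ in the viscosity sense. The interior $C^{1,1-\varepsilon/2}$ estimate then gives a contradiction for small $\vartheta$.

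It remains to prove equicontinuity. First take a flat torus with constant intensity. Subtracting the solution of a Dirichlet problem, Lemma S4 gives

$$\operatorname{osc}_{B(y,r')}u\le(1-c)\operatorname{osc}_{B(y,40r')}u+C(r'/r)^2$$

for lattice points $y$ and dyadic $r'\in[\ell,cr]$. This proves equicontinuity, and hence the lemma, in that case.

In general, transplant at $x$ with $N=r\ell$ and couple with constant intensity. Set $u=0$ outside $B(x,r)$, and put $R=ar$ for a small fixed $a$. On $B(x,r/2)$, Dynkin's formula gives $u=P_R'u+O(a^2)$. By (S4) with the models exchanged, Lemma S8 and (S2),

$$\|P_R'-P_R\|\prec hN+R^{-2}.$$

This is $o(1)$ when $C_0$ is large. The functions $P_Ru$ are equicontinuous by the first case, and $a$ is arbitrary. ∎

**Lemma S10.** *Let $q(x)$ be a function of $x$ and its row, with $\|q\|\le\ell$. Let $P=P_R$ with $\ell^2\le R\le c/h$, and fix $m>d$. If $\|P^{m-d}q\|\prec M$ for a deterministic $M$, then*

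$$\|P^mq\|\prec\|\mathrm EP^mq\|+R^{-d/2}+M/R.$$

*Proof.* Partition the manifold into cells of bounded diameter and volume bounded below. Fix $x$ and let $F=P^mq(x)$. Let primes now denote the configuration with one cell $\square$ resampled. Then

$$P'^mq'-P^mq=P^m(q'-q)+\sum_{j=0}^{m-1}P^j(P'-P)P'^{\,m-1-j}q'.\tag{S5}$$

Both $q'-q$ and $Q'-Q$ are negligible outside the $\ell^2$-neighborhood $\square^+$ of the cell. As in (S4), $|(P'-P)g|\prec\|g\|\tilde P1_{\square^+}$.

The numbers $P^j\tilde P(x,\square^+)$ have sum $\prec1$ over the cells. By Lemma S8, each is $\prec R^{-2}$, and each is $\prec R^{-d}$ when $j\ge d$. When $j<d$, the last factor in (S5) has norm $\prec M$. Therefore

$$\sum_\square(F'-F)^2\prec R^{-d}+M^2R^{-2}.$$

The moment form of the Efron–Stein inequality (Boucheron et al., 2005) states that $\|F-\mathrm EF\|_{L^p}\le C_p\|\{\sum_\square(F'-F)^2\}^{1/2}\|_{L^p}$ for $p\ge2$. Taking $p$ large gives the bound on a unit net. By Lemma S9, $P^mq$ varies by $\prec M/R$ over unit distances. ∎

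## S3 Improvement of the Exponent

Put $\|A\|_K=\max_{k\le K}h^{-k}\sup|\nabla^kA|$. For deterministic tensor fields $A_2$ and $A_3$, consider

$$q=\langle A_2,\psi_2\rangle+h\langle A_3,\psi_3\rangle .$$

Let $H(b)$ be the following statement. *There is $K$ such that, for every $\varepsilon'>0$, in all models, and uniformly over $\|A_2\|_K,\|A_3\|_K\le1$ and $1\le R\le1/h$,*

$$\|P_Rq\|\le h^{-\varepsilon'}R^{-b}\quad\text{with probability }1-O(h^D)\text{ for every }D.$$

**Proposition S1.** *$H(b)$ holds for every $0\le b<\beta$.*

The statement $H(0)$ is immediate. We assume $H(b)$ for some $b<\beta$ and improve it. A bar denotes an operator formed with $\Delta$ in place of $L$.

**Lemma S11.** *Consider a flat torus or the dilated manifold $\mathcal M$, with $c/(h\ell)\le R\le c/h$. Put $P=P_R$ and $\mathsf D=P-\bar P$. There are $K'$ and $k_0$, independent of $\varepsilon$, such that*

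$$\|\mathsf D\varphi\|\prec R^{-b}\|\varphi\|_{K'}\ \text{ for all }\varphi,\qquad\|\mathsf DP\|+\|\mathsf D\bar P\|\prec R^{-b/(K'+1)},\qquad\|\mathsf DP^{k_0}\|\prec R^{-b}.$$

*Proof.* The case $b=0$ is trivial, so let $b>0$. We have $\mathsf D=R^2P(L-\Delta)\bar P$. Taylor's formula along geodesics gives

$$(L-\Delta)\varphi=d\langle\nabla^2\varphi,\psi_2\rangle+\tfrac d3\langle\nabla^3\varphi,\psi_3\rangle+O(\|\nabla^4\varphi\|\log^2\ell).\tag{S6}$$

So $H(b)$ gives $\|\mathsf D\varphi\|\prec R^{-b}\|\varphi\|_{K+4}$ for each eigenfunction of $\Delta$. Take a union bound over the first $\ell^{2/\varepsilon}$ eigenfunctions, and use $\|\mathsf D\|\le2$ for the others. Expansion in eigenfunctions gives the first bound, simultaneously for all $\varphi$, once $K'$ is large.

If $\|g\|\le1$, then $u=Pg$ satisfies $|u(x)-u(y)|\prec(1+|x-y|)/R$, by Lemma S9. The same holds for $u=\bar Pg$. Mollifying at scale $a/h$ gives $\|\mathsf Du\|\prec a+R^{-1}+R^{-b}a^{-K'}$. Optimizing over $a$ proves the second bound. In particular, it applies to $\mathsf D^2$.

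Finally, expand $\mathsf DP^{k_0}=\mathsf D(\bar P+\mathsf D)^{k_0}$ into words. A word containing $\mathsf D\bar P^{K'}$ has norm $\prec R^{-b}$, by the first bound and elliptic regularity. Any other word contains at least $k_0/(2K')-1$ disjoint pairs $\mathsf D\mathsf D$ or $\mathsf D\bar P$. For large $k_0$, the second bound gives the same estimate for it. ∎

Fix integers $k\ge3$ and $m\ge k_0+d+2$, and put $b'=b(1-2/k)$. Take $\ell=h^{-\varepsilon}$ and fields with $\|A_2\|_{K+k},\|A_3\|_{K+k}\le1$. For $\ell^{C_1}\le R\le c/(h\ell)$, set

$$W=\big(\tfrac14+\tfrac34P_{2R}\big)^m,\qquad u_R=\mathrm EP_R^mq,\qquad I_R=\mathrm E(W-\bar W)P_R^mq.$$

Since $P_{2R}^m=WP_R^m$,

$$u_{2R}=\bar Wu_R+I_R.\tag{S7}$$

To estimate these at a given point, transplant there with $N=R\ell$ and use the coupling with the same sites. The next two lemmas concern the resulting pair of torus models.

**Lemma S12.** *In the unprimed model, $|u_R(0)|+|I_R(0)|\prec h^2R^{2-b'}$.*

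*Proof.* Before the cutoff, the Lebesgue intensity and the fields are functions of $hx$ with bounded derivatives. Replace $h$ by a parameter $\theta$, with $|\theta|\le c/N$, in these arguments and in front of $A_3$. Keep the torus and the cutoff fixed. Let $\Phi(\theta)$ be either $u_R(0)$ or $I_R(0)$ in the resulting model.

Reflection in the origin shows that $\Phi$ is even. At $\theta=0$ the model has the symmetries of a cube about every point. Since $\psi_2$ is traceless, $\Phi(0)=0$. Every member of the family is a model at scale $1/N$, so $H(b)$ gives $|\Phi|\prec R^{-b}$.

We claim that $|\Phi^{(k)}|\prec R^k$. Write $D_yF$ for the change in $F$ when a site is added at $y$. For bounded $F_\theta$, the Poisson differentiation formula (Last and Penrose, 2017, Chapter 19) reads

$$\partial_\theta\mathrm EF_\theta=\mathrm E\,\partial_\theta F_\theta+\int\partial_\theta\rho_\theta(y)\,\mathrm ED_yF_\theta\,dy.$$

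The $j$th $\theta$-derivatives of the intensity and of the fields are $O(N^j)$. It therefore suffices to prove, for each fixed $x$, each $s\le k$ and each function $q$ of the row with $\|q\|\prec1$, that

$$\int\mathrm E\big|D_{y_1}\cdots D_{y_s}(P^mq)(x)\big|\,dy_1\cdots dy_s\prec1,\tag{S8}$$

where $P$ is $P_R$ or $P_{2R}$.

For a set $S$ of added points, write $D_S=\prod_{y\in S}D_y$. By (S3) and the product rule, the difference in (S8) is a sum of boundedly many products. Each product consists of factors $P$, $\tilde P$ and $\sigma^{-1}(D_{S_j}Q)\tilde P$, followed by $D_{S_0}q$. The sets $S_j$ partition the added points, and $S_j\neq\emptyset$ for $j\ge1$. Each factor is evaluated at the configuration enlarged by some of these points. By the Mecke formula, Lemmas S8 and S9 hold for all the enlarged configurations outside a set of negligible integrated probability.

The kernel $D_{S_j}Q(x,\cdot)$ is negligible unless $S_j\subset B(x,\ell^2)$, and it annihilates affine functions. Suppose $|g|\le1$ is supported in a unit cube at $y$, and put $r=1+|x-y|\wedge R$. If $r\ge4\ell^2$, then on $B(x,r/2)$ we have $|Pg|\prec R^{-2}r^{2-d}$ and $|LPg|\le R^{-2}|Pg|$. Lemma S9 gives

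$$|\sigma^{-1}(D_{S_j}Q)\tilde Pg(x)|\prec1\{S_j\subset B(x,\ell^2)\}\,r^{-d}.$$

For $r<4\ell^2$, this follows directly from Lemma S8.

Thus every factor is dominated by a deterministic matrix indexed by unit cubes, with row sums $\prec1$. Also $D_{S_0}q(x)$ vanishes unless $S_0\subset B(x,\ell^2)$. Each indicator has integral $\prec1$ over its own set of points. Multiplying the matrices proves (S8), and hence the claim.

The Landau–Kolmogorov inequality on an interval of length comparable to $1/N$ now gives

$$\|\Phi''\|\le C\big(N^2\|\Phi\|+\|\Phi\|^{1-2/k}\|\Phi^{(k)}\|^{2/k}\big)\prec R^{2-b'}.$$

Since $\Phi(0)=\Phi'(0)=0$, the lemma follows at $\theta=h$. ∎

**Lemma S13.** *We have $|u_R'(0)-u_R(0)|\prec\eta$ and $|I_R'(0)-I_R(0)|\prec\eta R^{-b}$.*

*Proof.* A resolvent charges only the sites and its starting point. The deterministic bounds of Lemma S8, together with Lemma S6, therefore give

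$$\mathrm E\,(U\tilde Pe)(y)\prec\eta\tag{S9}$$

for each fixed $y$ and each bounded product $U$ of the kernels $P_R$ and $P_{2R}$. Also $|q'-q|\prec e$. With (S4) and (S5), this proves the first assertion.

Put $v=P_R^mq$ and $v'=P_R'^mq'$. The second difference is the mean, at the origin, of

$$(W'-W)v'-(\bar W'-\bar W)v'+(W-\bar W)(v'-v).$$

By $H(b)$, $\|P_R'^{\,j}q'\|\prec R^{-b}$ for every $j\ge1$. So the first term contributes $\prec\eta R^{-b}$, by (S4) and (S9).

For the second term, write $\bar P_{2R}'-\bar P_{2R}=4R^2\bar P_{2R}(\Delta_{g'}-\Delta)\bar P_{2R}'$. Interior $W^{2,p}$ estimates at scale $R$, with $p>d$, give $\|\bar W'-\bar W\|\le C\eta$. This term also contributes $\prec\eta R^{-b}$.

For the third term, expand $v'-v$ by (S5). If $j<k_0+d$, the last factor has norm $\prec R^{-b}$, and (S9) gives the bound for $W$ and $\bar W$ separately. Each remaining summand has the form $P_R^{k_0+d}Ug$, where $U$ is a product of kernels $P_R$ and $\tilde P$, and $|g|\prec e$. Split $g$ into its restrictions to sites and to non-sites.

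The operator $W-\bar W$ is a combination of terms $\bar P_{2R}^i(P_{2R}-\bar P_{2R})P_{2R}^j$, and $P_R=P_{2R}(4-3P_R)$. Lemma S11 therefore gives $\|(W-\bar W)P_R^{k_0}\|\prec R^{-b}$. For the part of $g$ on sites, Lemma S8 gives $\|P_R^dUg\|\prec R^{-d}\sum_\square e_\square$, and the right side has mean $\prec\eta$.

On functions that vanish at the sites, $P_R$ is multiplication by $\{1+2dR^2/s(x)\}^{-1}\prec R^{-2}$. This part of $g$ contributes $\prec\eta R^{-2}$, because $\mathrm Ee(y)\prec\eta$ for each fixed $y$. ∎

*Proof of Proposition S1.* Recall that $\eta\prec h^2R^2$. In the original model, Lemmas S12 and S13 give $\|I_R\|\prec h^2R^{2-b'}$, and $\|u_R\|\prec h^2$ at $R=\ell^{C_1}$. Since $\bar W$ is a Markov kernel, summing (S7) over dyadic scales gives $\|u_R\|\prec h^2R^{2-b'}$.

This holds for every large fixed $m$. Applying Lemma S10 $d$ times, and increasing $m$ accordingly, yields

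$$\|P_R^mq\|\prec h^2R^{2-b'}+R^{-d/2}.$$

By (S1), the left side is nonincreasing in $R$. We may therefore stop at the scale where the two terms balance, or at $c/(h\ell)$ if that is smaller. For all $1\le R\le1/h$,

$$\|P_R^mq\|\prec R^{-d/2}+h^{b_1},\qquad b_1=\frac{d}{2+d/2-b'}\le\beta .$$

For dyadic $r\le R$, write $P_r^m-P_{2r}^m=(I-W_r)P_r^m$, where $W_r$ is $W$ at scale $r$. By (S1), $\|P_R(I-W_r)\|\le Cr^2/R^2$ and $\|P_R(I-P_1^m)\|\le CR^{-2}$. Telescoping gives

$$\|P_Rq\|\prec\sum_{r\le R}(r/R)^2(r^{-d/2}+h^{b_1})\prec R^{-\beta}+h^{b_1}\prec R^{-b_1}.$$

As $\varepsilon$ is arbitrary, $H(b_1)$ holds.

As $k\to\infty$, $b_1$ tends to $\Psi(b)=d/(2+d/2-b)$. The function $\Psi$ is continuous, and

$$\Psi(b)-b=\frac{(2-b)(d/2-b)}{2+d/2-b}>0\qquad(0\le b<\beta).$$

The supremum of the valid exponents therefore cannot be less than $\beta$. ∎

## S4 Proofs of the Theorems

A Poisson variable of mean $n$ equals $n$ with probability at least $cn^{-1/2}$. Events that hold w.o.p. for the Poissonized sample therefore hold w.o.p. for a sample of size $n$.

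**Proof of Theorem 1.** Take $h=n^{-1/d}$, $R=c/h$, $b$ close to $\beta$, and then $\varepsilon$ small. The operators $P=P_R$ and $\bar P$ act on bounded measurable functions on $\mathcal M$. In the original units, $\bar P=(1-c^2\Delta)^{-1}$ is a fixed compact operator. By Proposition S1 and Lemma S11, $\|\mathsf D^2\|+\|\mathsf D\bar P\|\to0$. We now follow the perturbation argument of Anselone (1971).

Let $z$ range over a compact set disjoint from the spectrum of $\bar P$, and put $G=(z-\bar P)^{-1}$. Since $G=z^{-1}(I+\bar PG)$, we have $\|(G\mathsf D)^2\|\to0$. Hence

$$z-\bar P-t\mathsf D=(z-\bar P)(I-tG\mathsf D)$$

has a uniformly bounded inverse for $t\in[0,1]$. So $P$ has no spectrum in this set. By continuity in $t$, the Riesz projection $\Pi_\lambda$ of $P$ around $z_0=(1+c^2\lambda)^{-1}$ is bounded and has rank equal to the multiplicity of $\lambda$.

For an eigenfunction $\varphi$ with eigenvalue $\lambda$, Lemma S11 gives $\|(P-z_0)\varphi\|\prec h^b\|\varphi\|$. Therefore

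$$\Pi_\lambda\varphi-\varphi=\frac1{2\pi i}\oint\frac{(z-P)^{-1}(P-z_0)\varphi}{z-z_0}\,dz$$

has norm $\prec h^b\|\varphi\|$. It follows that $\varphi\mapsto\Pi_\lambda\varphi$ is a bijection onto the range of $\Pi_\lambda$, and that $\|P-z_0\|\prec h^b$ on this range.

The functions that vanish on the sample form an invariant subspace on which $\|P\|\prec h^2$. On the quotient, $P$ acts as $(1+c^2\mathcal L)^{-1}$. Restriction to the sample therefore identifies the spectral subspaces of the two operators away from zero. Taking $v$ to be the restriction of $\Pi_\lambda\varphi$ proves (i) and (ii). ∎

**Proof of Theorem 2.** Choose a point where the traceless part $H$ of $\nabla^2\varphi$ is nonzero. The rotations of a nonzero traceless symmetric matrix span all such matrices. So there is a simplex about the origin whose barycentric weights give $\langle H,\psi_2\rangle\ne0$.

A small neighborhood of the point contains $cn$ disjoint balls of radius $Cn^{-1/d}$. Consider the event that such a ball contains exactly $d+2$ observations, close after rescaling to the origin and the vertices of this simplex. For the Poissonized sample, these events are independent and have probability bounded below. Take $C$ large enough that the ball contains the circumscribed ball with room to spare. By (S6), w.o.p. some observation satisfies

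$$|(\mathcal L-\lambda)\varphi(z_i)|\ge c_0,\qquad s_i\ge c_0n^{-2/d}.$$

Consequently $c_0\le\|(\mathcal L-\lambda)v\|_\infty+(\lambda+4d/s_i)\max_j|v_j-\varphi(z_j)|$, which proves the theorem. ∎

**Proof of Theorem 3.** First let $\omega=0$ and order the pooled sample at random. The indicators are then a uniformly random arrangement, independent of the observations. Let $\Pi_E$ be the orthogonal projection onto the restriction of $E$ to the sample. By Theorem 1 and the law of large numbers, $\Pi-\Pi_E\to0$ in Frobenius norm, in probability. The covariance matrix of $\delta-\bar\delta\mathbf1$ is bounded in operator norm, so $(\Pi-\Pi_E)(\delta-\bar\delta\mathbf1)\to0$ in probability. The alternatives are contiguous to the null, so this also holds for general $\omega$.

Let $1,\varphi_1,\dots,\varphi_J$ be an $L^2(f)$-orthonormal basis of $E$. By the central limit theorem, the sums $n^{-1/2}\sum_i(\delta_i-\bar\delta)\varphi_j(z_i)$ converge jointly to independent normal variables. Their variances are $\kappa(1-\kappa)$ and their means are $-\kappa(1-\kappa)\int\omega\varphi_jf$. The empirical Gram matrix tends to the identity, and $|\delta-\bar\delta\mathbf1|^2/n\to\kappa(1-\kappa)$. The result follows. ∎

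## References

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *J. Amer. Statist. Assoc.* 116.

Anselone, P. M. (1971). *Collectively Compact Operator Approximation Theory and Applications to Integral Equations.* Prentice-Hall.

Armstrong, S. and Lin, J. (2017). Optimal quantitative estimates in stochastic homogenization for elliptic equations in nondivergence form. *Arch. Ration. Mech. Anal.* 225.

Armstrong, S. and Venkatraman, R. (2023). Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149.

Avellaneda, M. and Lin, F.-H. (1989). Compactness methods in the theory of homogenization II. *Comm. Pure Appl. Math.* 42.

Bae, E. and Polonik, W. (2026). First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623.

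Berger, N., Cohen, M., Deuschel, J.-D. and Guo, X. (2022). An elliptic Harnack inequality for random walk in balanced environments. arXiv:1807.03531; *Ann. Probab.* 50.

Berger, N. and Deuschel, J.-D. (2014). A quenched invariance principle for non-elliptic random walk in i.i.d. balanced random environment. *Probab. Theory Related Fields* 158.

Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *J. R. Stat. Soc. B* 81.

Boissonnat, J.-D., Dyer, R., Ghosh, A. and Martynchuk, N. (2018). An obstruction to Delaunay triangulations in Riemannian manifolds. *Discrete Comput. Geom.* 59.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33.

Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. *Comm. Math. Phys.* 121.

Calder, J., García Trillos, N. and Lewicka, M. (2022). Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.* 54.

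Duerinckx, M. and Gloria, A. (2016). Analyticity of homogenized coefficients under Bernoulli perturbations and the Clausius–Mossotti formulas. *Arch. Ration. Mech. Anal.* 220.

García Trillos, N., Gerlach, M., Hein, M. and Slepčev, D. (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20.

García Trillos, N., Li, C. and Venkatraman, R. (2025). Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.

Gu, J., Tan, R. and Yin, G. (2024). Delaunay weighted two-sample test for high-dimensional data by incorporating geometric information. arXiv:2404.03198.

Guo, X., Sprekeler, T. and Tran, H. V. (2025). Homogenization of non-divergence form operators in i.i.d. random environments. Preprint.

Huang, J. and Ma, Y. (2026). Quantitative homogenization and large-scale regularity for nondivergence-form equations under a critical ellipticity moment. arXiv:2609.38849.

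Krylov, N. V. and Safonov, M. V. (1980). A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* 44.

Kuo, H.-J. and Trudinger, N. S. (1990). Linear elliptic difference inequalities with random coefficients. *Math. Comp.* 55.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Obata, M. (1962). Certain conditions for a Riemannian manifold to be isometric with a sphere. *J. Math. Soc. Japan* 14.

Seibold, B. (2008). Minimal positive stencils in meshfree finite difference methods for the Poisson equation. *Comput. Methods Appl. Mech. Engrg.* 198.
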